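# ONE-SIDED COMBINATORIAL PRECONDITIONERS FOR ANISOTROPIC DIRICHLET PROBLEMS ON GRADED, UNALIGNED MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial preconditioners for finite-element systems rely on a diagonally dominant matrix that approximates the stiffness matrix from both sides. When the conductivity is strongly anisotropic and the mesh is not aligned with it, no such matrix need exist. We show that a bound from below can be enough. Suppose that $K=F^TF$, that $F$ has $m$ rows with a bounded number of nonzeros each, and that we are given a positive definite diagonally dominant M-matrix $L\preceq K$. Then a randomized algorithm solves systems in $K$ in time nearly linear in $m+\operatorname{nnz}(L)+\sum_i\sqrt{\lambda_i}$, where the $\lambda_i$ are the generalized eigenvalues of $(K,L)$.

We use this result to solve Lagrange discretizations of scalar Dirichlet problems on every shape-regular simplicial mesh, however it is graded or oriented. For fixed dimension and degree, accuracy $\epsilon$ takes $O(n\log^{C}(2/h_{\min})\log(1/\epsilon))$ operations, where $n$ is the number of elements and $h_{\min}$ is the smallest element diameter relative to that of the domain. The conductivity must satisfy $bb^T\preceq\theta\preceq\beta I$ for a constant unit vector $b$ and a fixed $\beta$, so the anisotropy ratio is unrestricted. The bound extends to a $C^2$ direction field on sufficiently fine meshes of a fixed Lipschitz polyhedron, if charts that straighten the field are given and a Poincaré inequality holds. All operation counts assume exact arithmetic.

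**Key words.** preconditioning, finite elements, anisotropic diffusion, graded meshes, support preconditioners, nuclear norm

**AMS subject classifications.** 65F08, 65F10, 65N22, 65Y20

## 1. Introduction

A linear system whose matrix is symmetric and diagonally dominant (SDD) can be solved in nearly linear time [19]. So can a sparse system that is spectrally close to a known sparse SDD matrix. This paper deals with finite-element systems that may be far from every SDD matrix.

They arise from the problem

$$
-\nabla\cdot(\theta\nabla u)+\alpha u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}
$$

where $\Omega\subset\mathbb R^d$, $d\ge2$, is a polyhedral domain of diameter $1$. The coefficients are measurable and satisfy

$$
b(x)b(x)^T\preceq\theta(x)\preceq\beta I,\qquad 0\le\alpha(x)\le\beta \tag{1.2}
$$

for a unit vector field $b$. The material conducts well along $b$. Its conductivity across $b$ may be rough, tiny, or zero, so the *anisotropy ratio* $\rho=\sup_x\kappa(\theta(x))$ is unrestricted. Heat conduction in a magnetized plasma is the standard example.

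We discretize (1.1) with Lagrange elements of degree $p$ on a conforming shape-regular mesh of $n$ simplices. This gives a system $Kx=g$, in which $K$ is a sum of element matrices $K_T$.

Boman, Hendrickson, and Vavasis approximated each element matrix by an SDD matrix [5]. On (1.1) this approach costs $n\sqrt\rho$ operations, up to logarithms. Avron, Chen, Shklarski, and Toledo gave a nearly optimal algebraic element approximation, and passed the elements that remain inapproximable to a sparse factorization [2]. They observed that their solver behaves like a direct one when most elements are inapproximable. They singled out better use of this splitting as the main challenge left by their work. Direct solution by nested dissection is insensitive to $\rho$, but its classical cost on shape-regular meshes is $O(n^{3/2})$ in two dimensions and $O(n^2)$ in three [16].

Multigrid theory covers anisotropy that is aligned with the mesh; see Bramble and Zhang [6]. For unaligned anisotropy, Yu, Xu, and Zikatanov [25] and Chen and Greenbaum [7] analyzed two-level methods. Practical multilevel and spectral two-grid solvers are developed in [17, 22, 23]. We know of no published bound on the total work that is nearly linear, independent of $\rho$, and valid on unaligned graded meshes.

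We obtain such a bound in two steps. The first is algebraic. Let $K=F^TF$, where the rows of $F$ have boundedly many nonzeros, and let $L\preceq K$ be a given positive definite SDD matrix with nonpositive off-diagonal entries. The usual analysis of the preconditioner $L$ charges the square root of the *largest* generalized eigenvalue for every unknown. We give an algorithm that pays, up to logarithms, for the size of the input plus the *sum* of the square roots (Theorem 3.4). In particular, if elements of bounded size have such approximations with generalized condition numbers $\kappa_T$, the work is nearly linear in $\sum_T\sqrt{\kappa_T}$ (Corollary 3.5). No threshold between good and bad elements is needed.

The second step is geometric. We rewrite the finite-element system exactly, in variables in which it is bounded below by the Laplacian of a union of paths. The paths follow $b$ and carry averages of $u$ over dyadic cubes. Grading is the main obstacle. A path of small cubes leaves a refined region after a few steps. Continuing it to the boundary is too expensive, and leaving its end loose makes the lower bound singular. We tie the end to coarser paths, and prove that the resulting change of variables is both sparse and stable.

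For constant $b$ and fixed $d$, $p$, $\beta$, and shape-regularity constant, the resulting solver takes

$$
O\big(n\log^C(2/h_{\min})\log(1/\epsilon)\big)
$$

operations, where $h_{\min}$ is the smallest element diameter (Corollary 6.2). This is nearly linear whenever $h_{\min}\ge n^{-O(1)}$, and it does not depend on $\rho$ at all. Theorem 6.3 gives the same bound for a $C^2$ field $b$ on a fixed Lipschitz polyhedron. It assumes that local straightening charts can be evaluated, that the largest element is small enough, and that a Poincaré inequality holds. The algorithms are randomized, the counts assume exact arithmetic, and we report no experiments.

The first step borrows several ideas.

- Koutis, Miller, and Peng scale up a simple part of a matrix so that the rest can be sampled heavily [12].
- The sampling is that of Spielman and Srivastava [18], which Avron and Toledo applied to element matrices [3]. We compute the probabilities along a chain of regularizations, as in [11].
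- Polynomial stabilization of a multilevel cycle is due to Axelsson and Vassilevski [4].

The closest algorithm is the recursive solver of Dereziński and Sidford [8], whose cost depends on averages of singular values. It regularizes with the identity and is designed for dense matrices, so its bounds contain a term quadratic in the dimension. Sums of square roots also appear in accelerated coordinate methods [1, 14]. There the sum runs over rows or coordinates and can be much larger than ours. Our second step is an auxiliary-space construction in the sense of Xu [24]. Grasedyck, Wang, and Xu used auxiliary dyadic grids for uniformly elliptic problems on shape-regular meshes [10].

Section 2 defines the cost of a lower bound, and section 3 turns a lower bound into a preconditioner. Section 4 rewrites the finite-element system on dyadic cubes, and section 5 constructs the lower bound. Section 6 counts the operations. Section 7 lists open problems.

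## 2. Diagonally dominant lower bounds

### 2.1. The cost of a lower bound

We call a matrix *SDDM* if it is symmetric positive definite and diagonally dominant, with nonpositive off-diagonal entries. Equivalently, it is the Laplacian of a connected weighted graph from which the row and column of one *ground* vertex have been deleted. We write $\kappa(A,B)$ for the ratio of the extreme generalized eigenvalues of $(A,B)$, and $\|\cdot\|_*$ for the sum of the singular values.

**Definition 2.1.** *Let $L$ be an SDDM matrix of order $n$, let $F$ be an $m$-by-$n$ matrix with rows $f_e^T$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $L^{-1}F^TF$. We set*

$$
\tau(F,L)=\sum_{i}\sqrt{\lambda_i}.
$$

If $L^{-1}=PP^T$, then $\tau(F,L)=\|FP\|_*$. By the minimax principle, $\tau(F,L)\le\tau(F,L')$ whenever $L'\preceq L$.

### 2.2. Two estimates

The first estimate applies to element-by-element approximations.

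**Lemma 2.2.** *Let $F$ consist of blocks $F_T$ with at most $r$ rows each. Suppose that $F_T^TF_T\preceq\kappa_TL_T$, where each $L_T$ is positive semidefinite and $L=\sum_TL_T$ is SDDM. Then $\tau(F,L)\le r\sum_T\sqrt{\kappa_T}$.*

*Proof.* The matrix $F_TL^{-1/2}$ has rank at most $r$ and 2-norm at most $\sqrt{\kappa_T}$. The claim follows from the triangle inequality for $\|\cdot\|_*$. ∎

The second estimate requires no relation between $F$ and the graph of $L$.

**Lemma 2.3.** *Suppose that all the edges in the graph of $L$, including those incident to the ground, have weight $1$. Let $\nu=1+\lceil\log_2n\rceil$. Then*

$$
\tau(F,L)\le\nu\Big(2n\sum_e\|f_e\|_1^2\Big)^{1/2}.
$$

*Proof.* Take a spanning tree rooted at the ground. Let $(Gx)_k=x_k-x_{\operatorname{parent}(k)}$, with value $0$ at the ground. Then $L\succeq G^TG$, so $\tau(F,L)\le\|FG^{-1}\|_*$. Column $k$ of $G^{-1}$ is the indicator vector of the subtree rooted at $k$.

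Number the vertices in depth-first order. Each subtree becomes an interval, which we split in the standard way into at most $2\nu$ dyadic intervals. Hence $G^{-1}=YW$, where $Y$ is the incidence matrix of vertices and dyadic intervals, and $W$ is a zero-one matrix with at most $2\nu$ ones per column. Every row of $Y$ has 2-norm $\sqrt\nu$. Therefore

$$
\|FG^{-1}\|_*\le\|FY\|_F\|W\|_F\le\Big(\nu\sum_e\|f_e\|_1^2\Big)^{1/2}(2\nu n)^{1/2}.\qquad∎
$$

For example, let $L$ be a path grounded at one end, and let $F=I$. The largest $\lambda_i$ has order $n^2$, and the row sum $\sum_e\|L^{-1/2}f_e\|_2$ has order $n^{3/2}$. Nevertheless, $\tau=O(n\log n)$.

### 2.3. A matrix with no two-sided approximation

Individual elements can be inapproximable [2, Example 2.14]. So can the assembled matrix, even if the approximation is allowed to be dense.

*Example 2.4.* Cut $(-1,1)^2$ into squares of side $h$ with vertices in $h\mathbb Z^2$, and cut each square along a diagonal. Use linear elements, $\alpha=0$, $b=(2,-1)^T/\sqrt5$, and $\theta=bb^T+\eta I$, where $0\le\eta\le1$. We claim that for small $h$, every positive definite SDD matrix $L$ satisfies $\kappa(K,L)\ge c/(h+\eta)$, with an absolute constant $c>0$.

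Put $y=x_1+2x_2$ and $z=2x_1-x_2$. Fix a smooth function $\psi(s,z)$ that is supported in $[-1,1]^2$ and equals $s$ on $[-\frac12,\frac12]^2$. Let $u$ interpolate $\sqrt h\,\psi(y/\sqrt h,z)$. The derivative of this function along $b$ and the interpolation error in its gradient are both $O(\sqrt h)$. Its gradient is bounded and its support has area $O(\sqrt h)$. Thus $u^TKu=O((h+\eta)\sqrt h)$.

Now let $v_i=(2h/\pi)\sin(\pi u_i/2h)$. An SDD quadratic form is a nonnegative combination of terms $(x_i\pm x_j)^2$ and $x_i^2$. The map $u_i\mapsto v_i$ is odd and 1-Lipschitz, so $v^TLv\le u^TLu$. In the region where $u=y$, the function $v$ vanishes on every second vertical mesh line and has nodal values $\pm2h/\pi$ on the others. On half of the triangles there, $\nabla v=(\pm2/\pi,0)^T$. Hence $v^TKv\ge c\sqrt h$, and comparing the Rayleigh quotients of $u$ and $v$ proves the claim.

## 3. From a lower bound to a preconditioner

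In this section $L$ is SDDM of order $n$, and $F$ has $m$ nonzero rows with at most $r$ nonzeros each. We put $B=F^TF$ and $\tau=\tau(F,L)$. The notation $\tilde O$ hides fixed powers of $\log(n+m+\tau)$. *With high probability* means with probability at least $1-(n+m)^{-k}$ for any fixed $k$. Any smaller failure probability $\pi_0$ costs additional powers of $\log(1/\pi_0)$.

We write $A\approx_\delta A'$ for $e^{-\delta}A'\preceq A\preceq e^\delta A'$. The Schur complement of a positive definite $A$ onto an index set $\mathcal S$ satisfies

$$
x^T\operatorname{Sc}(A,\mathcal S)x=\min\{y^TAy:y_{\mathcal S}=x\}.
$$

It is therefore monotone in $A$ and can be taken in stages. If $A'\succeq0$ is supported on $\mathcal S$, then $\operatorname{Sc}(A+A',\mathcal S)=\operatorname{Sc}(A,\mathcal S)+A'$.

We use the approximate partial Cholesky factorization of Durfee, Kyng, Peebles, Rao, and Sachdeva, which builds on [13]. The form below follows from the Laplacian form by leaving the ground vertex uneliminated.

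**Lemma 3.1** ([9, section 5]; see also [15, section 3]). *Let $\mathcal S$ be a set of indices of an SDDM matrix $L$, and let $0<\delta,\pi_0\le1/2$. For some $\xi=(\delta^{-1}\log(n/\pi_0))^{O(1)}$, an algorithm that performs $\xi\operatorname{nnz}(L)$ operations returns, with probability at least $1-\pi_0$, a factorization*

$$
L\approx_\delta U^T(I\oplus L')U .
$$

*Here $L'$ is SDDM on $\mathcal S$ and has at most $\xi|\mathcal S|$ nonzeros. The matrix $U$ is nonsingular, is triangular up to a permutation, has at most $\xi\operatorname{nnz}(L)$ nonzeros, and satisfies $(Ux)_{\mathcal S}=x_{\mathcal S}$.*

In section 6, $L$ is tridiagonal, and ordinary Gaussian elimination gives this factorization exactly.

### 3.1. Scaling and sampling

We start by finding a number $\Lambda$ with $\max_i\lambda_i\le\Lambda=O(\tau^2)$. Lemma 3.1 with $\mathcal S=\emptyset$ gives $L\approx_{1/2}U^TU$. So $\sum_i\lambda_i$ is within a constant factor of $\sum_e\|U^{-T}f_e\|_2^2$. By the Johnson–Lindenstrauss lemma, a scaled Gaussian matrix $\Pi$ with $\tilde O(1)$ rows preserves these $m$ squared norms within a factor of $2$, with high probability. Forming $\Pi U^{-T}$ therefore yields $\Lambda$ in $\tilde O(\operatorname{nnz}(L)+rm)$ operations.

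Let $J\ge1$ be the least integer with $4^J\ge(J+3)^2\Lambda$. Then $J=O(\log(2+\tau))$ and $2^J=\tilde O(1+\tau)$. For $0\le j\le J$ define

$$
\delta=(J+3)^{-2},\qquad A_j=4^jL+B,\qquad d_j=\operatorname{tr}(A_j^{-1}B)=\sum_i\frac{\lambda_i}{4^j+\lambda_i}.
$$

Splitting the sum over $j$ at $2^j=\sqrt{\lambda_i}$ leaves two geometric series, and gives

$$
\sum_j2^jd_j\le\sum_i\sum_{j\ge0}\min\{2^j,2^{-j}\lambda_i\}\le4\tau. \tag{3.1}
$$

A *sample at level $j$* is a nonnegative combination $B_j$ of some number $m_j$ of the matrices $f_ef_e^T$, such that $4^jL+B_j\approx_\delta A_j$. Since $B\preceq\delta4^JL$, the matrix $B_J=0$ is a sample at level $J$.

**Lemma 3.2.** *Given numbers $\tilde\sigma_e\ge f_e^TA_j^{-1}f_e$, we can find, with high probability, a sample at level $j$ with $m_j=\tilde O(1+\sum_e\tilde\sigma_e)$.*

*Proof.* Keep row $e$ independently with probability $p_e=\min\{1,\zeta\tilde\sigma_e\}$, and give it weight $1/p_e$. Put $g_e=A_j^{-1/2}f_e$, so that $\sum_eg_eg_e^T\preceq I$. The matrix $A_j^{-1/2}(B_j-B)A_j^{-1/2}$ is a sum of independent symmetric matrices with mean zero. Each has norm at most $1/\zeta$, and the sum of their expected squares is at most $I/\zeta$.

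By the matrix Bernstein inequality [21], the norm of the sum exceeds $t$ with probability at most $2n\exp(-\zeta t^2/(2+2t/3))$. We take $t=\delta/2$ and a sufficiently large $\zeta=\tilde O(1)$. The scalar Chernoff bound controls $m_j$. ∎

### 3.2. The cycle

Our preconditioner visits level $j$ at most $2^j$ times, and (3.1) pays for these visits. We cannot afford to lose a constant factor at each level. The next lemma shows that the loss is essentially additive.

**Lemma 3.3.** *Given samples $B_j,\dots,B_J$ with $B_J=0$, we can construct, with high probability, a symmetric linear operator $Z$ such that*

$$
\tfrac12A_j^{-1}\preceq Z\preceq e^5(J+1)A_j^{-1}.
$$

*Constructing $Z$ and applying it each take $\tilde O\big(\operatorname{nnz}(L)+2^J+r\sum_{i\ge j}2^im_i\big)$ operations.*

*Proof.* Let $\mathcal S_i$ be the union of the supports of $B_i,\dots,B_J$. These sets decrease, and $\mathcal S_J$ is empty. Starting from $L_{j-1}=L$, use Lemma 3.1 to compute

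$$
L_{i-1}\approx_\delta U_i^T(I\oplus L_i)U_i,\qquad i=j,\dots,J,
$$

with $L_i$ indexed by $\mathcal S_i$. The Schur complement of the right-hand side onto $\mathcal S_i$ is $L_i$. By induction, $L_i\approx_{(J+1)\delta}\operatorname{Sc}(L,\mathcal S_i)$.

On $\mathcal S_i$ define $M_i=4^iL_i+B_i$ and, for $i<J$,

$$
M_i'=U_{i+1}^T(4^{i+1}I\oplus M_{i+1})U_{i+1}.
$$

Because $U_{i+1}$ preserves the coordinates in $\mathcal S_{i+1}$, we have $M_i'\approx_\delta4^{i+1}L_i+B_{i+1}$. With $\eta=(J+3)\delta=1/(J+3)$, it follows that

$$
M_i\approx_\eta\operatorname{Sc}(A_i,\mathcal S_i),\qquad M_i'\approx_\eta\operatorname{Sc}(A_{i+1},\mathcal S_i).
$$

Since $A_i\preceq A_{i+1}\preceq4A_i$,

$$
e^{-2\eta}M_i\preceq M_i'\preceq4e^{2\eta}M_i. \tag{3.2}
$$

Let $\kappa_J=1$ and $\kappa_i=e^{4\eta}\kappa_{i+1}+1$. We construct operators $Z_i$ with $M_i^{-1}\preceq Z_i\preceq\kappa_iM_i^{-1}$. The operator $Z_J$ is empty. Given $Z_{i+1}$, let

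$$
Y_i=U_{i+1}^{-1}\big(4^{-(i+1)}I\oplus Z_{i+1}\big)U_{i+1}^{-T}.
$$

Then $(M_i')^{-1}\preceq Y_i\preceq\kappa_{i+1}(M_i')^{-1}$. By (3.2), the eigenvalues of $Y_iM_i$ lie between $x_0=e^{-2\eta}/4$ and $x_1=e^{2\eta}\kappa_{i+1}$. Set

$$
Z_i=\frac{(x_0+x_1)Y_i-Y_iM_iY_i}{x_0x_1}.
$$

An eigenvalue $x$ of $Y_iM_i$ becomes the eigenvalue $x(x_0+x_1-x)/(x_0x_1)$ of $Z_iM_i$. This number is at least $1$, and it is at most

$$
\frac{(x_0+x_1)^2}{4x_0x_1}=\frac{x_1}{4x_0}+\frac12+\frac{x_0}{4x_1}\le\kappa_i.
$$

This completes the induction, and $\kappa_j\le e^4(J+1)$.

Finally, let $Z=U_j^{-1}(4^{-j}I\oplus Z_j)U_j^{-T}$. It satisfies the claimed inequalities because $U_j^T(4^jI\oplus M_j)U_j\approx_{2\delta}A_j$.

An application of $Z_i$ takes two applications of $Z_{i+1}$ and $\tilde O(1+|\mathcal S_i|+rm_i)$ further operations. Since $|\mathcal S_i|\le r\sum_{k\ge i}m_k$, summing with weights $2^i$ gives the stated cost. The factorizations cost $\tilde O(\operatorname{nnz}(L)+\sum_i|\mathcal S_i|)$, which is within the same bound. ∎

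### 3.3. Building the samples

The cycle at one level supplies the sampling probabilities for the next.

**Theorem 3.4.** *Let $L$ be SDDM, let $F$ have $m$ rows with at most $r$ nonzeros each, and let $\tau=\tau(F,L)$ and $A=L+F^TF$. Given $L$ and $F$, a randomized algorithm constructs, with high probability, a symmetric operator $Z$ with*

$$
\tfrac12A^{-1}\preceq Z\preceq O(\log(2+\tau))A^{-1}.
$$

*The construction and each application of $Z$ take $\tilde O(\operatorname{nnz}(L)+r(m+\tau))$ operations.*

*Proof.* We construct samples with $m_i=\tilde O(1+d_i)$ for $i=J,J-1,\dots,0$. Suppose that we have them for all $i\ge j$, where $j\ge1$. By (3.1), the operator $Z$ of Lemma 3.3 costs $\tilde O(\operatorname{nnz}(L)+r(1+\tau))$.

Write $A_j=C_j^TC_j$, where $C_j$ consists of $F$ and a scaled incidence matrix of the graph of $L$. Let $\sigma_e=f_e^TA_{j-1}^{-1}f_e$. Lemma 3.3 and the inequalities $A_{j-1}\preceq A_j\preceq4A_{j-1}$ give

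$$
\sigma_e/16\le\|C_jZf_e\|_2^2\le e^{10}(J+1)^2\sigma_e.
$$

Draw a fresh Johnson–Lindenstrauss matrix $\Pi$, form $\Pi C_jZ$ with $\tilde O(1)$ applications of $Z$, and put $\tilde\sigma_e=32\|\Pi C_jZf_e\|_2^2$. With high probability $\sigma_e\le\tilde\sigma_e\le O(J^2)\sigma_e$ for all $e$. Since $\sum_e\sigma_e=d_{j-1}$, Lemma 3.2 gives the next sample. The bound on its size does not deteriorate from one level to the next.

After $J$ rounds, Lemma 3.3 with $j=0$ gives the required operator. A union bound covers the $O(J^2)$ randomized steps. ∎

To *solve $Kx=g$ to accuracy $\epsilon$*, where $0<\epsilon\le1/2$, is to compute $\tilde x$ with $\|\tilde x-x\|_K\le\epsilon\|x\|_K$.

**Corollary 3.5.** *If $K=F^TF\succeq L$, with $F$ and $L$ given as in Theorem 3.4, then $Kx=g$ can be solved to accuracy $\epsilon$, with high probability, in*

$$
\tilde O\big((\operatorname{nnz}(L)+r(m+\tau))\log(1/\epsilon)\big)
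$$

*operations. In particular, let $K=\sum_TK_T$ be nonsingular, with element matrices of bounded order. Suppose that we are given positive semidefinite SDD matrices $L_T$, with nonpositive off-diagonal entries, such that $L_T\preceq K_T\preceq\kappa_TL_T$ and $\kappa_T\ge1$. Then the cost is $\tilde O(\sum_T\sqrt{\kappa_T}\,\log(1/\epsilon))$.*

*Proof.* We have $K\preceq A\preceq2K$, so conjugate gradients preconditioned by $Z$ needs $\tilde O(\log(1/\epsilon))$ iterations. The second claim follows from Lemma 2.2. ∎

## 4. Rewriting the finite-element system on dyadic cubes

The element-by-element bound does not help when every $\kappa_T$ is large. We therefore change variables until Lemma 2.3 applies.

### 4.1. Assumptions

In this section and the next, the mesh lies in $[0,1]^d$, and diameters and distances are measured in the maximum norm. We call the last coordinate *vertical*. The mesh is conforming and has $n$ simplices. It is *shape regular*: each element $T$, of diameter $h_T$, contains an axis-parallel cube of side $\gamma h_T$.

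The unknowns correspond to a set of *free nodes*, which can be any subset of the Lagrange nodes in the interior of the meshed region. We identify a vector $u$ with the finite-element function that it represents, extended by zero to $\mathbb R^d$. Each $K_T$ is positive semidefinite and is supported on the free nodes of $T$. We assume only that, for some $\beta\ge1$,

$$
\int(\partial_du)^2\le C_0\,u^TKu\ \text{ for all }u,\qquad \frac1n\sum_Th_T^{2-d}\|K_T\|_2\le C_0\beta. \tag{4.1}
$$

Constants may depend on $d$, $p$, $\gamma$, and $C_0$. We put $\ell=\log_2(2\beta/h_{\min})$. A volume count shows that $\log n=O(\ell)$.

We use three standard consequences of shape regularity.

1. A cube of side $s$ meets $O(1)$ elements with $h_T\ge s$. Indeed, each such element has volume at least $cs^d$ within distance $s$ of the cube.
2. Elements that share a free node have comparable diameters.
3. The inverse inequality $\|\nabla u\|_{L^\infty(T)}\le Ch_T^{-1}\max_{i\in T}|u_i|$ holds.

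### 4.2. Anchors, cells, and threads

Fix a power of two $q>p$. Each element $T$ contains a dyadic cube of side at least $\gamma h_T/4$. Choose one, and cut it into $q^d$ equal subcubes, the *anchors* of $T$. There is a constant $\Gamma\ge1$ such that

$$
h_T\le\Gamma\cdot(\text{side of an anchor of }T') \tag{4.2}
$$

whenever $T=T'$ or the two elements share a free node.

Choose a point $x_T$ in each element, and define

$$
H(x)=\min_T\big(h_T+\|x-x_T\|_\infty\big),\qquad\mu=16\Gamma+\ell.
$$

The function $H$ is 1-Lipschitz, and $H\le2h_T$ on $T$.

**Definition 4.1.** *A* cell *is a closed dyadic cube $Q\subset\mathbb R^d$, of side $s_Q\le1$, such that $\min_QH\le\mu s_Q$. A cell is* full *if all of its $2^d$ children are cells, and is a* fringe cell *otherwise. We denote the parent of $Q$ by $\hat Q$, and the cube $Q+s_Qe_d$ by $Q^+$. A* thread *is a maximal sequence of cells of the form $Q,Q^+,Q^{++},\dots$. Its last cell is its* top.

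Anchors are cells, by (4.2). The parent of a cell of side less than $1$ is a cell. Every cell has side at least $h_{\min}/\mu$, so there are at most $2\mu$ different sides. Each element accounts for $O(\mu^d)$ cells of each side, so there are $O(n\mu^{d+1})$ cells.

Our new unknowns are indexed by cells. Let $(Su)_Q$ be the average of $u$ over $Q$.

To recover $u$ from its averages, choose for each free node $i$ an element $T(i)$ that contains it. Exactly one polynomial of degree less than $q$ in each variable has prescribed averages on the anchors of $T(i)$. In one variable this is interpolation of the antiderivative, and the general case is a tensor product. Let $(Rv)_i$ be the value at node $i$ of the polynomial whose averages are the entries of $v$ on these anchors. Each row of $R$ has at most $q^d$ nonzeros, and by scaling,

$$
RS=I,\qquad\|R\|_\infty\le C. \tag{4.3}
$$

The row of $S$ for a large cell over a refined region has many nonzeros. The next lemma shows that the rows we actually form are sparse.

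**Lemma 4.2.** *Let $Q$ be a cell of side $s$. Suppose that either $Q$ is a fringe cell and $Q^*=Q$, or $Q$ is a top and $Q^*=\hat Q$. Then every element that meets $Q^*$ satisfies $h_T\ge\mu s/8$. The restriction of the function $Rv$ to $Q^*$ depends on $O(1)$ entries of $v$. Each of them belongs to an anchor $Q'$ with*

$$
s_{Q'}\ge2s,\qquad\operatorname{dist}(Q,Q')\le3\Gamma s_{Q'}. \tag{4.4}
$$

*Proof.* In the first case $H>\mu s/2$ on some child of $Q$. In the second case $H>\mu s$ on $Q^+$. The Lipschitz property gives $H\ge\mu s/4$ on $Q^*$ in both cases. Hence an element $T$ that meets $Q^*$ has $h_T\ge\mu s/8\ge2\Gamma s$, and there are $O(1)$ such elements.

On $T$, the function $Rv$ depends only on anchors $Q'$ of elements $T'$ that share a free node with $T$. By (4.2), $s_{Q'}\ge h_T/\Gamma\ge2s$. Moreover,

$$
\operatorname{dist}(Q,Q')\le2s+h_T+h_{T'}\le3\Gamma s_{Q'}.\qquad∎
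$$

In particular, no element meets a top of side $1$.

### 4.3. The enlarged matrix

We penalize vectors that are not averages of a finite-element function. Define

$$
(Ev)_Q=\begin{cases}v_Q-2^{-d}\sum_{Q'\text{ child of }Q}v_{Q'}&\text{if }Q\text{ is full},\\ v_Q-(SRv)_Q&\text{if }Q\text{ is a fringe cell}.\end{cases}
$$

Let $D$ be the diagonal matrix with entries $s_Q^{d-2}$, and let

$$
\hat K=R^TKR+E^TDE.
$$

We have $ES=0$ and $RS=I$, so $\hat KS=R^TK$. The next section shows that $\hat K$ is positive definite. Therefore

$$
K^{-1}=R\hat K^{-1}R^T. \tag{4.5}
$$

**Lemma 4.3.** *Every $v$ satisfies $\|v-SRv\|_D\le2\|Ev\|_D$.*

*Proof.* Let $z=v-SRv$. Then $Rz=0$ and $Ez=Ev$. Thus $z=Ev+\bar z$, where $\bar z_Q$ is the mean of $z$ over the children of $Q$ if $Q$ is full, and is $0$ otherwise. A child $Q'$ of $Q$ satisfies $2^{-d}s_Q^{d-2}=s_{Q'}^{d-2}/4$. Jensen's inequality therefore gives $\|\bar z\|_D\le\|z\|_D/2$. ∎

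## 5. Tying fine threads to coarse ones

### 5.1. A lower bound made of paths

The energy controls differences along a thread. To control the thread itself, we predict the value at its top from larger cells.

**Definition 5.1.** *The* tie *of a top $Q$ with $s_Q<1$ is the linear functional*

$$
t_Q(v)=v_{\hat Q}+(SRv)_Q-(SRv)_{\hat Q}.
$$

*For a top of side $1$ we set $t_Q=0$. For every cell $Q$, let $(Nv)_Q$ be the value of the tie at the top of its thread.*

The simpler prediction $(SRv)_Q$ would also be exact on the range of $S$. However, it could amplify errors by a constant factor at every scale. Our prediction copies the parent and uses $R$ only for a small correction.

By Lemma 4.2, a tie involves $O(1)$ cells. All of them, including the parent, satisfy (4.4). Each row of $N$ therefore refers only to strictly larger cells, and $N^k=0$ for $k\ge2\mu$. Let

$$
X=(I-N)^{-1},\qquad\tilde K=D^{-1/2}X^T\hat KXD^{-1/2}.
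$$

Consider the graph that joins consecutive cells of each thread and joins each top to the ground, with unit weights. Let $L$ be its SDDM matrix.

**Lemma 5.2.** *$L\preceq C\mu\tilde K$. In particular, $\tilde K$ and $\hat K$ are positive definite.*

*Proof.* Let $(Gv)_Q=v_Q-t_Q(v)$ if $Q$ is a top, and $(Gv)_Q=v_Q-v_{Q^+}$ otherwise. Put $w=D^{1/2}(I-N)v$. Both $Nv$ and the entries of $D$ are constant along a thread, so

$$
w^TLw=\|Gv\|_D^2,\qquad w^T\tilde Kw=v^T\hat Kv.
$$

Write $v=Su+z$, where $u=Rv$ and $Rz=0$. We bound the two parts separately.

At a top, $(GSu)_Q=0$. This follows from $RS=I$ when $s_Q<1$, and from $(Su)_Q=0$ when $s_Q=1$. At any other cell, of side $s$,

$$
s^{d-2}(GSu)_Q^2=s^{-d-2}\Big(\int_0^s\!\!\int_Q\partial_du(x+te_d)\,dx\,dt\Big)^2\le\int_{Q\cup Q^+}(\partial_du)^2.
$$

Summing over the cells of each side, and then over the sides, gives

$$
\|GSu\|_D^2\le4\mu C_0\,u^TKu .
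$$

Since $Rz=0$, the entry $(Gz)_Q$ equals $z_Q-z_{Q^+}$, or $z_Q-z_{\hat Q}$, or $z_Q$. Each entry of $z$ occurs in at most $2^d+2$ of these expressions. Since $d\ge2$, the weight of a parent in $D$ is at least that of its child. Hence $\|Gz\|_D\le C\|z\|_D\le 2C\|Ev\|_D$ by Lemma 4.3.

The two bounds together give $\|Gv\|_D^2\le C\mu\,v^T\hat Kv$. ∎

### 5.2. The change of variables is stable and sparse

The matrix $X$ follows chains of ties through all the scales. Both the size and the number of its entries could in principle grow exponentially with the length of a chain. The next two lemmas rule this out.

**Lemma 5.3.** *$\|X\|_\infty\le C\mu$.*

*Proof.* Let $Q$ be a top of side $s<1$. The elements that meet $\hat Q$ have diameter at least $\mu s/8$. By the inverse inequality and (4.3), the oscillation of the continuous function $Rv$ on $\hat Q$ is at most $(C/\mu)\|v\|_\infty$. This bounds the difference between its averages over $Q$ and $\hat Q$. Thus $\|N\|_\infty\le1+C/\mu$, and

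$$
\|X\|_\infty\le\sum_{0\le k<2\mu}(1+C/\mu)^k=O(\mu).\qquad∎
$$

**Lemma 5.4.** *Row $Q$ of $X$ has $O(\mu)$ nonzeros, all at cells of side at least $s_Q$.*

*Proof.* Say that a thread $P$ *leans on* a thread $P'$ if the tie of $P$ involves a cell $Q'$ of $P'$. Let $s$ and $s'\ge2s$ be the sides of their cells. Let $I(P)$ denote the projection of $P$ on the vertical axis. We claim that

$$
I(P)\subseteq I(P'). \tag{5.1}
$$

Fix a height in $I(P)$, and take a dyadic cube of side $s'$ at this height in the vertical column of $Q'$. Let $Q''$ be any cube of the column between this cube and $Q'$, inclusive. Its horizontal distance from $P$ equals that of $Q'$. Its vertical distance from $I(P)$ is at most that of $Q'$. By (4.4), $Q''$ is within distance $3\Gamma s'$ of a cell of $P$. On that cell $H\le(\mu+1)s$, so

$$
\min_{Q''}H\le(\mu+1)s+3\Gamma s'\le\Big(\frac{\mu+1}{2}+3\Gamma\Big)s'\le\mu s'.
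$$

All these cubes are therefore cells, and they belong to $P'$. This proves (5.1).

Now let $P_0$ be the thread of $Q$, and fix a height $z_0\in I(P_0)$. Consider a chain $P_0,P_1,\dots,P_k$ in which each thread leans on the next, with sides $s_0,\dots,s_k$. By (5.1), $P_k$ has a cell at height $z_0$. The sides at least double along the chain, so by (4.4) the horizontal distance of this cell from $P_0$ is at most

$$
\sum_{i=1}^k(3\Gamma+1)s_i\le8\Gamma s_k.
$$

Only $O(1)$ dyadic cubes of a given side $s_k$ have these two properties. Hence only $O(\mu)$ threads can be reached from $P_0$.

Row $Q$ of $X=\sum_kN^k$ is supported on $Q$ and on the cells involved in the ties of these threads. Each tie involves $O(1)$ cells, all larger than $Q$. ∎

## 6. Asymptotic complexity of the solver

### 6.1. A constant direction

We now have a lower bound with unit weights and a change of variables that keeps rows sparse. Together they bound $\tau$.

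**Theorem 6.1.** *Under the assumptions of section 4.1, a randomized algorithm that is given the mesh and the element matrices constructs, with high probability, a symmetric operator $Z$ with*

$$
c\,\ell^{-1}K^{-1}\preceq Z\preceq C\ell K^{-1}.
$$

*The construction and each application of $Z$ take $O(\sqrt\beta\,n\,\ell^{C})$ operations.*

*Proof.* Factor each $K_T$ into $O(1)$ rank-one terms. This expresses $\hat K$ as $\hat F^T\hat F$, where $\hat F$ has $O(1)$ rows for each element and one row for each cell.

Write such a row as $s^{(d-2)/2}a^T$, with $s=h_T$ or $s=s_Q$, respectively. By (4.2), (4.3), and Lemma 4.2, the vector $a$ has $O(1)$ nonzeros, all at cells of side at least $cs$. For an element row $\|a\|_1^2\le Ch_T^{2-d}\|K_T\|_2$, and for a cell row $\|a\|_1\le C$.

We have $\tilde K=F^TF$ with $F=\hat FXD^{-1/2}$. By Lemmas 5.3 and 5.4, the vector $X^Ta$ has $O(\mu)$ nonzeros and 1-norm at most $C\mu\|a\|_1$. It is still supported on cells of side at least $cs$. On these cells the entries of $s^{(d-2)/2}D^{-1/2}$ are bounded by a constant.

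Thus $F$ has $O(n\mu^{d+1})$ rows and columns, has $O(\mu)$ nonzeros per row, and by (4.1) satisfies

$$
\sum_e\|f_e\|_1^2\le C\mu^2\big(\beta n+n\mu^{d+1}\big).
$$

Since $\mu=O(\ell)$, Lemma 2.3 gives $\tau(F,L)=O(\sqrt\beta\,n\,\ell^{d+3})$.

Let $\tilde Z$ be the operator that Theorem 3.4 constructs for $L+\tilde K$. By Lemma 5.2, $\tilde K\preceq L+\tilde K\preceq C\mu\tilde K$. Therefore

$$
c\,\ell^{-1}\tilde K^{-1}\preceq\tilde Z\preceq C\ell\tilde K^{-1}.
$$

Put $W=RXD^{-1/2}$. By (4.5), $K^{-1}=W\tilde K^{-1}W^T$, so $Z=W\tilde ZW^T$ has the required bounds.

It remains to show that the matrices can be formed in $O(n\ell^C)$ operations.

- We list the cells near each $x_T$, for each side, and sort them to find the threads.
- We find the cells that meet each element by descending from the cells of side $1$. An element meets $O(\mu)$ cells larger than itself, and a cell meets $O(1)$ elements at least as large as itself. So there are $O(n\mu^{d+1})$ incidences.
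- We need rows of $S$ only for fringe cells, tops, and parents of tops. By Lemma 4.2, each row consists of $O(1)$ integrals of a polynomial over the intersection of a simplex and a cube. Each integral takes $O(1)$ operations.
- We compute the rows of $X$ from $X=I+NX$, in order of decreasing side. Each step combines $O(1)$ earlier rows with $O(\mu)$ nonzeros each. ∎

**Corollary 6.2.** *Fix $d\ge2$, $p$, and the shape-regularity constant. Suppose that (1.2) holds with a given constant unit vector $b$. On every conforming shape-regular mesh, the finite-element system for (1.1) can be solved to accuracy $\epsilon$, with high probability, in*

$$
O\big(\sqrt\beta\,n\log^C(2\beta/h_{\min})\log(1/\epsilon)\big)
$$

*operations. The constants do not depend on $\Omega$, $b$, $\theta$, or $\alpha$.*

*Proof.* Rotate $b$ to $e_d$ and translate the mesh into the unit cube. The lower bound in (1.2) gives the first condition in (4.1). The upper bounds and the inverse inequality give the second. Conjugate gradients with the preconditioner of Theorem 6.1 takes $O(\ell\log(1/\epsilon))$ iterations. ∎

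### 6.2. Curved field lines

Now let $b$ be a $C^2$ unit field on a neighborhood of $\bar\Omega$. By the flow-box theorem, $\bar\Omega$ is covered by finitely many open balls $O_k$ with the following property. There is a $C^2$ map $\Phi_k:\mathbb R^d\to\mathbb R^d$ that is bi-Lipschitz on the doubled ball $2O_k$ and satisfies $\Phi_k'b=e_d$ there. We call these maps *straightening charts*. They do not depend on the mesh or on the anisotropy ratio.

We also need the Poincaré inequality

$$
\|u\|_{L^2(\Omega)}^2\le C_P\,u^TKu\quad\text{for all }u. \tag{6.1}
$$

It holds if $\alpha$ is bounded below by a positive constant, even when field lines are closed. It also holds, for any $\alpha\ge0$, if some $\phi\in C^1(\bar\Omega)$ satisfies $b\cdot\nabla\phi\ge1$. To see this, put $t=1+\|\nabla\cdot b\|_\infty$. The identity $\int\nabla\cdot(e^{t\phi}u^2b)=0$ gives

$$
\int e^{t\phi}u^2\le2\int e^{t\phi}|u|\,|b\cdot\nabla u|,
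$$

and (6.1) follows from the Cauchy–Schwarz inequality.

**Theorem 6.3.** *Fix a Lipschitz polyhedron $\Omega$, a $C^2$ unit field $b$ with straightening charts that can be evaluated in $O(1)$ operations, and constants $p$, $\gamma$, $\beta$, and $C_P$. There is an $h_0>0$ with the following property. Suppose that the mesh is conforming and $\gamma$-shape regular, that all $h_T\le h_0$, and that (1.2) and (6.1) hold. Then the finite-element system for (1.1) can be solved to accuracy $\epsilon$, with high probability, in*

$$
O\big(n\log^C(2/h_{\min})\log(1/\epsilon)\big)
$$

*operations.*

*Proof.* Let $K_k$ be the principal submatrix of $K$ on the free nodes in $O_k$. We first reduce the problem to these matrices.

Take a Lipschitz partition of unity $\{\chi_k\}$ on $\bar\Omega$ subordinate to the balls. Let $u_k$ have nodal values $\chi_k(x_i)u_i$, so that $u=\sum_ku_k$. On an element $T$, the function $u_k-\chi_k(x_T)u$ has nodal values $O(h_T|u_i|)$. By the inverse inequality, its energy on $T$ is $O(\|u\|_{L^2(T)}^2)$. Together with (6.1), this gives $\sum_k\|u_k\|_K^2\le C\|u\|_K^2$.

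The additive Schwarz lemma [20, Chapter 2] says that such a stable splitting into boundedly many subspaces implies

$$
cK^{-1}\preceq\sum_kK_k^{-1}\preceq CK^{-1}, \tag{6.2}
$$

where each $K_k^{-1}$ is padded with zeros.

Next we straighten each piece by moving its vertices. Fix $k$, and let $\Psi$ be the piecewise linear interpolant of $\Phi_k$. On each element $\Psi'-\Phi_k'=O(h_T)$. In a Lipschitz domain, any two points are joined by a path whose length is comparable to their distance. So $\Psi-\Phi_k$ has Lipschitz constant $O(h_0)$ on $\bar\Omega$.

Consider the submesh of elements that have a free node in $O_k$. For small $h_0$ it lies in $2O_k$, and $\Psi$ is bi-Lipschitz on it, with uniform constants. Since $\Psi$ is affine on each element, the image is a conforming shape-regular mesh. Lagrange basis functions are mapped to Lagrange basis functions, and the free nodes in $O_k$ are mapped to interior nodes.

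Let $u$ be supported on these nodes, and let $\tilde u=u\circ\Psi^{-1}$. Then

$$
(\partial_d\tilde u)\circ\Psi=\big((\Psi')^{-1}e_d\big)\cdot\nabla u=(b+O(h_T))\cdot\nabla u.
$$

The inverse inequality, (1.2), and (6.1) give

$$
\int(\partial_d\tilde u)^2\le C\int\big((b\cdot\nabla u)^2+u^2\big)\le C\,u^TK_ku.
$$

The element matrices still have norm $O(h_T^{d-2})$. After a translation and a fixed rescaling, $K_k$ therefore satisfies (4.1) on the image mesh.

Theorem 6.1 now gives a preconditioner for each $K_k$. By (6.2), their sum preconditions $K$ with condition number $O(\ell^2)$, and conjugate gradients completes the solution. ∎

The algorithm uses the charts only at the mesh vertices. Errors of size $O(h_{\min}^2)$ in these values change $\Psi'$ by $O(h_T)$ and do not affect the proof.

## 7. Open problems

Three limitations of our results seem worth removing.

The first concerns the class of problems. With Neumann conditions, a fine thread can end at the boundary, where there is nothing to tie it to. Unbounded jumps in the conductivity along $b$ cause a similar difficulty. We also do not cover closed field lines without a uniform inequality (6.1), or curved fields for which no charts are available.

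The second concerns the mesh. Corollary 3.5 allows ill-shaped elements and charges for them one by one, whereas section 6 assumes shape regularity. We do not know whether a nearly linear bound holds when elements are stretched along $b$ by amounts that vary across the domain.

The third is practical. The number of cells exceeds $n$ by a power of $\ell$, and the sampling adds further logarithms. The oversampling parameter $\mu$ has to grow only to keep the amplification in Lemma 5.3 bounded. Ties that remain stable with a constant amount of oversampling would be a first step toward a useful implementation.

## References

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan, *Even faster accelerated coordinate descent using non-uniform sampling*, in Proceedings of ICML, 2016.

[2] H. Avron, D. Chen, G. Shklarski, and S. Toledo, *Combinatorial preconditioners for scalar elliptic finite-element problems*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 694–720.

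[3] H. Avron and S. Toledo, *Effective stiffness: Generalizing effective resistance sampling to finite element matrices*, arXiv:1110.4437, 2011.

[4] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods* I, Numer. Math., 56 (1989), pp. 157–177.

[5] E. G. Boman, B. Hendrickson, and S. Vavasis, *Solving elliptic finite element systems in near-linear time with support preconditioners*, SIAM J. Numer. Anal., 46 (2008), pp. 3264–3284.

[6] J. H. Bramble and X. Zhang, *Uniform convergence of the multigrid V-cycle for an anisotropic problem*, Math. Comp., 70 (2001), pp. 453–470.

[7] M.-H. Chen and A. Greenbaum, *Analysis of an aggregation-based algebraic two-grid method for a rotated anisotropic diffusion problem*, Numer. Linear Algebra Appl., 22 (2015), pp. 681–701.

[8] M. Dereziński and A. Sidford, *Approaching optimality for solving dense linear systems with low-rank structure*, arXiv:2507.11724, 2025.

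[9] D. Durfee, R. Kyng, J. Peebles, A. B. Rao, and S. Sachdeva, *Sampling random spanning trees faster than matrix multiplication*, in Proceedings of STOC, 2017; arXiv:1611.07451.

[10] L. Grasedyck, L. Wang, and J. Xu, *A nearly optimal multigrid method for general unstructured grids*, Numer. Math., 134 (2016), pp. 637–666.

[11] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, *Single pass spectral sparsification in dynamic streams*, SIAM J. Comput., 46 (2017), pp. 456–477.

[12] I. Koutis, G. L. Miller, and R. Peng, *A nearly-$m\log n$ time solver for SDD linear systems*, in Proceedings of FOCS, 2011.

[13] R. Kyng and S. Sachdeva, *Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple*, in Proceedings of FOCS, 2016.

[14] Y. T. Lee and A. Sidford, *Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems*, in Proceedings of FOCS, 2013.

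[15] H. Li and Z. Zhang, *Kirchhoff index as a measure of edge centrality in weighted networks: Nearly linear time algorithms*, in Proceedings of SODA, 2018; arXiv:1708.05959.

[16] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis, *Geometric separators for finite-element meshes*, SIAM J. Sci. Comput., 19 (1998), pp. 364–386.

[17] B. S. Southworth, H. Al Daas, G. A. Wimmer, and E. Threlfall, *Algebraic multigrid with overlapping Schwarz smoothers and local spectral coarse grids for least squares problems*, arXiv:2601.04112, 2026.

[18] D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput., 40 (2011), pp. 1913–1926.

[19] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 835–885.

[20] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.

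[21] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[22] M. Vasilyeva, G. A. Wimmer, and B. S. Southworth, *Multiscale approximation and two-grid preconditioner for extremely anisotropic heat flow*, arXiv:2412.08355, 2024.

[23] G. A. Wimmer, B. S. Southworth, T. J. Gregory, and X.-Z. Tang, *A fast algebraic multigrid solver and accurate discretization for highly anisotropic heat flux* I: *Open field lines*, arXiv:2301.13351, 2023.

[24] J. Xu, *The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids*, Computing, 56 (1996), pp. 215–235.

[25] G. Yu, J. Xu, and L. Zikatanov, *Analysis of two-level method for anisotropic diffusion equations on aligned and non-aligned grids*, arXiv:1105.1173, 2011.
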